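# Gap Facets of the Cut Polytope from Sequences with Few Values

Claude

*Autonomous unpublished manuscript*

Laurent and Poljak conjectured that a gap inequality can define a facet of the cut polytope only if its gap is one, and they proved this for sequences with two distinct values. We prove it for every sequence of $n\ge 3$ relatively prime integers whose non-zero entries take at most four distinct absolute values. The main tool is a covering theorem for sets of lattice points in 3-space that lie on no quadric.

The bound is within one of the best possible: with six values, every gap $\gamma\ge2$ occurs for a facet. The case of five values remains open. For positive sequences with non-zero gap, we also characterize the facet defining inequalities by their root patterns. This corrects the characterization of Laurent and Poljak, whose conditions we show to be insufficient.

## 1. Introduction

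Let $b\in\mathbb Z^n$ and $\sigma:=b_1+\dots+b_n$. The *gap* of $b$ is

$$\gamma=\gamma(b):=\min\{|b^Ts| : s\in\{\pm1\}^n\}.\tag{1.1}$$

Laurent and Poljak [8] associated with $b$ the *gap inequality*

$$\sum_{1\le i<j\le n}b_ib_jx_{ij}\le\frac{\sigma^2-\gamma^2}{4},\tag{1.2}$$

which is valid for the cut polytope $\mathrm{CUT}_n$. For $\gamma=1$ one obtains the hypermetric inequalities and their switchings, many of which define facets; see [4]. The following was proposed in [8].

**Conjecture 1.3.** Let $n\ge3$ and $\gcd(b_1,\dots,b_n)=1$. If (1.2) defines a facet of $\mathrm{CUT}_n$, then $\gamma(b)=1$.

The two hypotheses only remove trivial exceptions. Multiplying $b$ by a positive integer multiplies the gap without changing the face, and for $n=2$ every positive sequence gives the facet $x_{12}\le1$.

Laurent and Poljak proved the conjecture for sequences with two distinct absolute values [8, Theorem 5.2]. For three values they treated the triples $(2,3,5)$, $(2,3,7)$ and $(a,a',a+1)$ with $a'$ prime to $a(a+1)$. We know of no later extension of these results. Galli, Kaparis and Letchford [5] showed that the inequalities with gap one do not imply all gap inequalities unless NP = co-NP, which does not decide whether any of the others is a facet.

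Our main result settles the cases of three and four values, with no restriction on the values or on their multiplicities.

**Theorem 1.4.** *Let $n\ge 3$ and let $b\in\mathbb Z^n$ satisfy $\gcd(b_1,\dots,b_n)=1$. Suppose that the non-zero entries of $b$ take at most four distinct absolute values. If* (1.2) *defines a facet of $\mathrm{CUT}_n$, then $\gamma(b)=1$.*

The proof for two values in [8] rests on the Bezout identity. We use lattice coverings instead, in the spirit of Kannan's treatment of the Frobenius problem [7]. The next result shows that 'four' cannot be replaced by 'six'; in particular, Conjecture 1.3 does not hold in general.

**Theorem 1.5.** *For every integer $\gamma\ge2$ there is a sequence of positive integers with greatest common divisor one and exactly six distinct values, which has gap $\gamma$ and for which* (1.2) *defines a facet.*

We have not been able to decide the case of five values.

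Both proofs use a characterization of gap facets by root patterns. Such a characterization is stated in [8, Theorem 4.4], but its conditions are only necessary, as Example 6.5 shows. Theorem 4.1 gives conditions that are necessary and sufficient. The results of [8] on two and three values use only necessity and are not affected.

Section 2 fixes the notation. Section 3 shows that certain lattice coverings force $\gamma\le1$, and establishes the coverings that we need. The facet characterization is given in Section 4. Theorems 1.4 and 1.5 are proved in Sections 5 and 6.

## 2. Preliminaries

**The cut polytope.** Put $V:=\{1,\dots,n\}$. The polytope $\mathrm{CUT}_n$ is the convex hull of the vectors $x$ given by $x_{ij}=(1-s_is_j)/2$, for $s\in\{\pm1\}^n$. It has dimension $\binom n2$, and the affine functions of $x$ correspond bijectively to the functions

$$f(s)=w_0+\sum_{i<j}w_{ij}s_is_j\tag{2.1}$$

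on $\{\pm1\}^n$. We set $w_{ji}:=w_{ij}$. The slack of (1.2) is $f_b/4$, where $f_b(s):=(b^Ts)^2-\gamma^2$.

As $s$ and $-s$ give the same cut, we reserve the word *root* for the vectors $s$ with $b^Ts=\gamma$. An *equation* is a function (2.1) that vanishes at every root. If $b$ has at least two non-zero entries, then (1.2) defines a facet iff every equation is a multiple of $f_b$.

**Switching.** Changing the signs of $b_i$ and $s_i$ simultaneously preserves the gap and the facet property. Zero entries are dealt with in Section 5. Elsewhere we assume that $n\ge2$ and that the entries of $b$ are positive with greatest common divisor one.

**Root patterns.** Fix a partition of $V$ into non-empty classes $V_1,\dots,V_k$ such that $b$ has a constant value $a_h$ on $V_h$. Unlike [8], we allow different classes to have the same value. Put $m_h:=|V_h|$, $a:=(a_h)$ and $m:=(m_h)$.

The *pattern* of $s$ is the vector $r\in\mathbb Z^k$ with $r_h:=|\{i\in V_h: s_i=1\}|$. We also use the coordinates

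$$y:=2r-m,$$

so that $y_h=\sum_{i\in V_h}s_i$ and $b^Ts=a^Ty$. Set

$$t:=\frac{\sigma+\gamma}2,\qquad B:=\prod_{h=1}^k[0,m_h],\qquad H:=\{r\in\mathbb R^k: a^Tr=t\}.$$

The set of patterns of the roots is $\mathcal P:=B\cap H\cap\mathbb Z^k$. Since $2(t-1)-\sigma=\gamma-2$, the definition of the gap gives:

$$\text{if }\gamma\ge2,\text{ then no }z\in B\cap\mathbb Z^k\text{ satisfies }a^Tz=t-1.\tag{2.2}$$

**Coverings.** Let $E$ be an affine space whose space of directions is spanned by a lattice $\Lambda$. A set $K\subseteq E$ *covers* $E$ if $K+\Lambda=E$. For $E=\mathbb R^d$ we always take $\Lambda=\mathbb Z^d$. The unit vectors are denoted by $e_1,e_2,\dots$.

A finite set $X\subseteq\mathbb Z^d$ is *lattice-convex* if $X=\mathrm{Conv}(X)\cap\mathbb Z^d$. If two points of such a set are congruent modulo 2, then the set contains their midpoint, and hence three consecutive lattice points of a line.

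## 3. Gap Conditions

### 3.1. Coverings and the gap

Put $L:=\{z\in\mathbb Z^k:a^Tz=0\}$. For $I\subseteq\{1,\dots,k\}$, let $L_I$ consist of the vectors of $L$ that vanish outside $I$. Both lemmas below use the fact that an integer point of $B+\theta e_h$, with $|\theta|<1$, belongs to $B$.

**Lemma 3.1.** *Let $P:=\mathrm{Conv}(\mathcal P)$. If $\frac12(P-P)$ covers the hyperplane $a^\perp$ with respect to $L$, then $\gamma\le1$.*

*Proof.* Suppose that $\gamma\ge2$, and let $a_h$ be the largest value. By [8, Proposition 3.1] we have $\gamma\le a_h$, so $\theta:=(\gamma-2)/(2a_h)$ lies in $[0,1)$. The point $c:=\frac12m+\theta e_h$ satisfies $a^Tc=t-1$.

As the values have greatest common divisor one, some $z\in\mathbb Z^k$ satisfies $a^Tz=t-1$. After adding a vector of $L$ to $z$, we have
$$z-c\in\tfrac12(P-P)\subseteq\tfrac12(B-B)=B-\tfrac12m.$$
Hence $z\in B+\theta e_h$, and so $z\in B$. This contradicts (2.2). □

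**Lemma 3.2.** *Let $|I|\ge2$ and $\gcd(a_h:h\in I)=1$. Let $E$ be obtained from $H$ by fixing the coordinates outside $I$ at integer values. If $\mathrm{Conv}(\mathcal P\cap E)$ covers $E$ with respect to $L_I$, then $\gamma\le1$.*

*Proof.* By (2.2), it suffices to find $z\in B\cap\mathbb Z^k$ with $a^Tz=t-1$.

Suppose first that $a_h=1$ for all $h\in I$. The set $\mathcal P\cap E$ has at least two points, so one of them, $r$, has $r_h\ge1$ for some $h\in I$. Take $z:=r-e_h$.

Otherwise, let $h\in I$ satisfy $a_h\ge2$. Choose $z\in\mathbb Z^k$ with the prescribed coordinates outside $I$ and with $a^Tz=t-1$. Then $z+e_h/a_h\in E$. After adding a vector of $L_I$ to $z$, this point lies in $\mathrm{Conv}(\mathcal P\cap E)\subseteq B$. Hence $z\in B$. □

### 3.2. Coverings in dimensions two and three

We begin with a form of a known device, which bounds a covering radius by looking only at a finer lattice; compare [3, 6].

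**Lemma 3.3.** *Let $K\subseteq\mathbb R^d$ be compact and convex, and let $q\ge2$ be an integer. If $(q-1)K$ contains a point of every class of $\mathbb Z^d$ modulo $q$, then $K$ covers $\mathbb R^d$.*

*Proof.* For $N\ge1$, every $z\in\mathbb Z^d$ is congruent modulo $q^N$ to a sum $\sum_{j=1}^Nq^{N-j}z_j$ with $z_j\in(q-1)K\cap\mathbb Z^d$. By convexity,
$$q^{-N}\mathbb Z^d\subseteq(1-q^{-N})K+\mathbb Z^d.$$
Letting $N\to\infty$, we see that the closed set $K+\mathbb Z^d$ is dense. □

For polygons with an interior lattice point, the next lemma is contained in [2, Corollary 3.5]. We give a direct argument.

**Lemma 3.4.** *Let $X\subseteq\mathbb Z^2$ be lattice-convex and not contained in the union of a line and a point. Then $\mathrm{Conv}(X)$ covers $\mathbb R^2$.*

*Proof.* We have $|X|\ge4$. If no two points of $X$ are congruent modulo 2, apply Lemma 3.3 with $q=2$.

Otherwise, after an affine unimodular transformation, $X$ contains $(0,0)$, $(1,0)$, $(2,0)$ and at least two points off the horizontal axis. It suffices to find an interval of heights, of length at least 1, over which the horizontal chords of $\mathrm{Conv}(X)$ have length at least 1. If the points off the axis all have height 1, or all have height $-1$, take $[0,1]$ or $[-1,0]$. If not, the extreme heights $\alpha\le0\le\beta$ of $X$ satisfy $\beta-\alpha\ge2$, and we take $[\alpha/2,\beta/2]$. □

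**Lemma 3.5.** *Let $X\subseteq\mathbb Z^2$ be finite and not contained in the union of two lines, and let $P:=\mathrm{Conv}(X)$. Then $\frac13(P-P)$ covers $\mathbb R^2$.*

*Proof.* We may assume that $X$ is lattice-convex. Put $D:=P-P$. It suffices to find linearly independent $u,v\in\mathbb Z^2$ such that

$$u,\ v,\ u-v\in D\qquad\text{and}\qquad u+v\in3\mathbb Z^2.\tag{3.6}$$

Indeed, the hexagon with vertices $\pm\frac13(2,1)$, $\pm\frac13(1,2)$, $\pm\frac13(1,-1)$ covers $\mathbb R^2$, being the Voronoi cell of $\mathbb Z^2$ for the form $\xi^2-\xi\eta+\eta^2$. The invertible linear map that sends $(2,1)$ to $u$ and $(1,2)$ to $v$ takes this hexagon into $\frac13D$. It takes $\mathbb Z^2$ into $\mathbb Z^2$, since the images of $e_1,e_2$ are $u-\frac13(u+v)$ and $v-\frac13(u+v)$. Hence $\frac13D$ covers $\mathbb R^2$.

As $|X|\ge5$, two points of $X$ are congruent modulo 2. So we may assume that $(0,0),(1,0),(2,0)\in X$.

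We claim that, for $j\in\{1,2\}$, if $X$ has a point $(\xi,\eta)$ with $\eta\ge j$, then it has a point at height $j$. If $\eta\ge2j$, the chord of $P$ at height $j$ has length at least $2(1-j/\eta)\ge1$ and contains a lattice point. Apart from $\eta=j$, there remains the case $j=2$, $\eta=3$. Then choose $i\in\{0,1,2\}$ with $i\equiv\xi \pmod 3$; the segment from $(i,0)$ to $(\xi,3)$ has a lattice point at height 2. This proves the claim. The same holds below the axis.

*Case 1: $X$ has points on both sides of the axis.* By the claim, there are $p,p'\in X$ at heights $1$ and $-1$. Their midpoint is $(\mu,0)$, with $2\mu\in\mathbb Z$.

Suppose that $\mu\notin\mathbb Z$ for some choice of $p,p'$. Two of the three given points of the axis lie on the same side of $(\mu,0)$. Hence $X$ contains $w:=(\mu\pm\frac32,0)$ for one of the signs. Then $u:=p-w$ and $v:=p'-w$ are independent and have sum $(\mp3,0)$, so (3.6) holds.

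Suppose now that $\mu\in\mathbb Z$ for every choice. Then $p$ and $p'$ are the only points of $X$ at their heights. After an integral shear and a horizontal translation, $p=(0,1)$ and $p'=(0,-1)$. Some $(\xi,\eta)\in X$ lies on neither coordinate axis, and after reflections $\xi,\eta\ge1$. The identity
$$(\xi+\eta-1)(1,1)=(\eta-1)(1,0)+(\xi-1)(0,1)+(\xi,\eta)$$
shows that $(1,1)$ lies in $T:=\mathrm{Conv}\{(1,0),(0,1),(\xi,\eta)\}$. Since $(1,1)\notin X$, it follows that $(1,0)\notin X$. The points of $X$ on the horizontal axis are consecutive, number at least three, and include the origin. Thus $(-1,0),(-2,0)\in X$.

Now $D$ contains $\pm(2,0)$ and $\pm(0,2)$, and hence $(1,1)$ and $(1,-1)$. It also contains $(\xi+1,\eta)$ and $(\xi,\eta+1)$. Therefore $D$ contains $T+(1,0)$ and $T+(0,1)$. So (3.6) holds for $u:=(2,1)$ and $v:=(1,2)$.

*Case 2: $X$ lies on one side of the axis,* say in $\eta\ge0$. As $X$ is not contained in two lines, the claim gives a point of $X$ at height 2. After a shear fixing the axis, this point is $(0,2)$ or $(1,2)$.

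If it is $(0,2)$, then $(0,1),(1,1)\in X$, and (3.6) holds for $u:=(2,-1)$ and $v:=(1,1)$. If it is $(1,2)$, then $X$ contains $(1,0),(1,1),(1,2)$ and has points on both sides of their line. Case 1 applies to that line. □

**Theorem 3.7.** *Let $X\subseteq\mathbb Z^3$ be a finite set on which no non-zero polynomial of degree at most two vanishes, and let $P:=\mathrm{Conv}(X)$. Then $K:=\frac12(P-P)$ covers $\mathbb R^3$.*

*Proof.* The polynomials of degree at most two form a space of dimension 10, so $|X|\ge10$.

Suppose first that the points of $X$ are pairwise incongruent modulo 3. Let $c$ be a non-zero element of $(\mathbb Z/3\mathbb Z)^3$. The subgroup $\{0,c,-c\}$ has nine cosets, so two points of $X$ fall in the same coset. Their difference, taken in a suitable order, is congruent to $c$. Hence $X-X\subseteq2K$ meets every class modulo 3, and Lemma 3.3 applies with $q=3$.

Otherwise, $X-X$ contains a non-zero vector of $3\mathbb Z^3$. After a unimodular transformation this vector is a multiple of $3e_3$. Then $\frac13K$ contains the segment $[-\frac12e_3,\frac12e_3]$.

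Let $\pi$ be the projection along $e_3$. The set $\pi(X)$ is not contained in two lines, since $X$ is not contained in two planes. By Lemma 3.5, $\pi(\frac23K)$ covers $\mathbb R^2$. So every point of $\mathbb R^3$ lies in
$$\tfrac23K+\mathbb Z^3+\mathbb Re_3\subseteq\tfrac23K+\tfrac13K+\mathbb Z^3=K+\mathbb Z^3.\qquad□$$

## 4. Facet Conditions

Call a function (2.1) *symmetric* if it is invariant under the permutations of each class $V_h$. For $m_h\ge2$, put
$$\mathcal P_h:=\{r\in\mathcal P:0<r_h<m_h\}.$$
Let $Y_h:=\mathbb R^k$ if $m_h\ge3$, and $Y_h:=\{y\in\mathbb R^k:y_h=0\}$ if $m_h=2$. In both cases $2r-m\in Y_h$ for all $r\in\mathcal P_h$.

**Theorem 4.1.** *Let $b$ be a positive sequence with $n\ge2$ and $\gamma>0$. Then* (1.2) *defines a facet of $\mathrm{CUT}_n$ iff the following conditions hold.*

(F1) *Every polynomial function of degree at most two on $H$ that vanishes on $\mathcal P$ is a linear combination of the functions $r_h(r_h-1)$ with $m_h=1$.*

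(F2) *If $m_h\ge2$, then the vectors $2r-m$, for $r\in\mathcal P_h$, span $Y_h$.*

(F3) *If $g\ne h$ and $m_g,m_h\ge2$, then $\mathcal P_g\cap\mathcal P_h\ne\emptyset$. If $m_h\ge4$, then some $r\in\mathcal P$ has $2\le r_h\le m_h-2$.*

We treat the symmetric equations first, under the hypotheses of the theorem.

**Lemma 4.2.** *Condition* (F1) *holds iff every symmetric equation is a multiple of $f_b$.*

*Proof.* Let $W$ be the space of polynomials $c+Q(y)$, where $c\in\mathbb R$ and $Q$ is a quadratic form on $\mathbb R^k$. Let $W_0$ be the subspace of those that vanish at $y=2r-m$ for all $r\in\mathcal P$. Put $\varphi:=(a^Ty)^2-\gamma^2$.

The functions $1$, $y_gy_h$ $(g<h)$ and $y_h^2$ $(m_h\ge2)$ of $s$ form a basis of the symmetric functions. So the substitution $y_h=\sum_{i\in V_h}s_i$ maps $W$ onto the symmetric functions. Its kernel $Z$ is spanned by the polynomials $y_h^2-1=4r_h(r_h-1)$ with $m_h=1$. Hence all symmetric equations are multiples of $f_b$ iff $W_0=Z+\mathbb R\varphi$.

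On $H$ we have $a^Ty/\gamma=1$, so every polynomial function of degree at most two on $H$ is the restriction of a quadratic form in $y$. Thus restriction maps $W$ onto the space of these functions. By a dimension count, its kernel is $\mathbb R\varphi$. So (F1) is also equivalent to $W_0=Z+\mathbb R\varphi$. □

The other equations are handled by exchanging two points of a root, a standard technique for the cut polytope [4]. For distinct $i,j\in V_h$ and $\delta\in Y_h$, put
$$f_{ij}^\delta(s):=(s_i-s_j)\,\delta^Ty=(s_i-s_j)\sum_{g=1}^k\delta_g\sum_{l\in V_g\setminus\{i,j\}}s_l .$$
The two expressions agree because $(s_i-s_j)(s_i+s_j)=0$. This function has the form (2.1), and it is non-zero if $\delta\ne0$. It is an equation iff $\delta^T(2r-m)=0$ for all $r\in\mathcal P_h$.

**Lemma 4.3.** *Assume* (F3). *Let $f$ be an equation, let $i,j\in V_h$ be distinct, and let $f'$ be obtained from $f$ by exchanging $s_i$ and $s_j$. Then $f-f'=f_{ij}^\delta$ for some $\delta\in Y_h$ that is orthogonal to $2r-m$ for all $r\in\mathcal P_h$.*

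*Proof.* The function $f-f'$ is an equation, and it equals
$$(s_i-s_j)\sum_{l\ne i,j}d_ls_l,\qquad\text{where } d_l:=w_{il}-w_{jl}.$$
Let $l,l'$ be distinct elements of $V_g\setminus\{i,j\}$. By (F3), there is a root with $s_i=s_l=1$ and $s_j=s_{l'}=-1$. Exchanging $s_l$ and $s_{l'}$ gives another root, and comparing the two yields $d_l=d_{l'}$.

Let $\delta_g$ be the common value of $d_l$ on $V_g\setminus\{i,j\}$, with $\delta_h:=0$ if $m_h=2$. Then $f-f'=f_{ij}^\delta$. The orthogonality holds because this function is an equation. □

*Proof of Theorem 4.1.* If (F2) and (F3) hold, then every equation is symmetric by Lemma 4.3. If (F1) holds as well, Lemma 4.2 shows that (1.2) defines a facet.

Conversely, suppose that (1.2) defines a facet. Then (F1) holds by Lemma 4.2, and every equation is symmetric. If (F2) failed, some $f_{ij}^\delta$ with $\delta\ne0$ would be an equation. If (F3) failed, then $(s_i-s_j)(s_l-s_{l'})$ would be an equation for four distinct points $i,j\in V_h$ and $l,l'\in V_g$, possibly with $g=h$. Neither function is symmetric. □

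We now compare this with [8, Theorem 4.4], which has two conditions.

Its condition (i) is a rank condition. It says that no non-zero linear form in $x$ that is invariant under the permutations of the classes vanishes on the cuts of all roots. As the right-hand side of (1.2) is non-zero, this is equivalent to (F1), by Lemma 4.2.

Its condition (ii) says that no non-zero linear form vanishing on these cuts involves only the variables $x_{ij}$ with $i\in V_g$, $j\in V_h$, for a single pair $g\le h$. This overlooks the equations $f^\delta_{ij}$ that involve several pairs of classes. The averaging step in [8] takes the mean of $x_{ij}$ to be independent of $i\in V_h$, which need not be so once the cut has been fixed on $V_h$. Example 6.5 shows that such equations do occur.

## 5. Sequences with at Most Four Values

For a finite set $X\subseteq H$, let $\operatorname{rk}X$ be the dimension of the space of functions on $X$ given by polynomials of degree at most two. Clearly
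$$\operatorname{rk}X\le|X|\qquad\text{and}\qquad\operatorname{rk}(X\cup X')\le\operatorname{rk}X+\operatorname{rk}X'.$$
Moreover, $\operatorname{rk}X\le3$ if $X$ lies on a line, and $\operatorname{rk}X\le6$ if $X$ lies in a plane.

*Proof of Theorem 1.4.* By switching, we may assume that $b\ge0$. If $b$ has only one non-zero entry, then (1.2) is trivial. If it has two, then (1.2) is equivalent to some $x_{ij}\le1$. For $n\ge3$ this is half the sum of two triangle inequalities, so it is not a facet. Thus $b$ has at least three non-zero entries.

Deleting the zero entries preserves the gap. It also preserves the facet property, because each equation of the shorter sequence is an equation of $b$. So we may assume that $b$ is positive and $n\ge3$.

For $n\le4$, all facets of $\mathrm{CUT}_n$ are given by triangle inequalities [4]. As all coefficients of (1.2) are positive, we get $b=(1,1,1)$, which has gap one.

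Now let $n\ge5$. We have $\gamma\ne0$, since otherwise $s_1\,b^Ts$ would be an equation that is not a multiple of $f_b$. Suppose, for a contradiction, that $\gamma\ge2$.

Splitting classes if necessary, we choose the partition of $V$ with exactly $k=4$ classes. Let $\nu$ be the number of classes of size one, and number these classes last. Since $n\ge5$, we have $\nu\le3$. The space $H$ has dimension three, so (F1) gives

$$\operatorname{rk}\mathcal P\ge10-\nu\ge7.\tag{5.1}$$

*Case 1: $\nu=0$.* Identify $H\cap\mathbb Z^4$, which is a coset of $L$, with $\mathbb Z^3$. By (F1), Theorem 3.7 applies to $\mathcal P$. Lemma 3.1 then gives $\gamma\le1$, a contradiction.

*Case 2: $\nu\ge1$.* Then $m_4=1$, and $\mathcal P=X_0\cup X_1$, where $X_j:=\{r\in\mathcal P:r_4=j\}$. Each $X_j$ lies in a plane, so both are non-empty by (5.1). Subtracting a point of $X_0$ from a point of $X_1$ shows that $\gcd(a_1,a_2,a_3)$ divides $a_4$. Hence
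$$\gcd(a_1,a_2,a_3)=1.$$

Each $X_j$ is a lattice-convex subset of a coset of the two-dimensional lattice $L_{\{1,2,3\}}$. By Lemma 3.2, its convex hull does not cover its plane. By Lemma 3.4, $X_j$ is therefore contained in the union of a line and a point, so $\operatorname{rk}X_j\le4$.

Now (5.1) has two consequences. First, $\nu\ge2$, so that $m_3=1$. Second, one of the sets, say $X_j$, has rank 4. This set consists of at least three points on a line $E$ and one point off $E$.

The coordinate $r_3$ takes only the values 0 and 1 on $\mathcal P$, so it is constant on $E$. Thus $E$ is obtained from $H$ by fixing $r_3$ and $r_4$, and the point of $X_j$ off $E$ has the other value of $r_3$. Subtracting as before, we find that $\gcd(a_1,a_2)$ divides $a_3$. Hence $\gcd(a_1,a_2)=1$.

Two points of $\mathcal P\cap E$ differ by a non-zero vector of the one-dimensional lattice $L_{\{1,2\}}$, so the segment between them covers $E$. Lemma 3.2, with $I=\{1,2\}$, gives $\gamma\le1$. This is again a contradiction. □

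**Remark 5.2.** The argument does not extend to five values, because Theorem 3.7 fails in dimension four. Take $X:=\{e_g+e_h:1\le g\le h\le5\}$, in the hyperplane $\sum z_h=2$ of $\mathbb R^5$. This set lies on no quadric of the hyperplane, since a quadratic form vanishing at all $e_g+e_h$ is zero.

The points of $\frac12(P-P)$ have coordinate sum zero and $\ell_1$-norm at most 2. On the other hand, a vector with sum zero whose coordinates are all congruent to $\frac35$ modulo 1 has at least two positive or at least four negative coordinates. Its $\ell_1$-norm is therefore at least $\frac{12}5$. So the point $\frac15(3,3,-2,-2,-2)$ is not covered.

## 6. Sequences with Six Values

We use a family of integers whose representations were studied, in connection with the Frobenius problem, by Tripathi [9] and by Beck and Kifer [1]. Let $q_1,\dots,q_5\ge2$ be pairwise relatively prime, and set
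$$A:=q_1\cdots q_5,\qquad a_h:=A/q_h,\qquad m_h:=3q_h\qquad(1\le h\le5).$$
Write $\bar a:=(a_1,\dots,a_5)$ and $\bar m:=(m_1,\dots,m_5)$. The $a_h$ are distinct with greatest common divisor one, and $\bar a^T\bar m=15A$.

For $N\in\mathbb Z$, let $\rho_h\in\{0,\dots,q_h-1\}$ be the solution of $a_h\rho_h\equiv N\pmod{q_h}$. Then
$$N=\bar a^T\rho+d(N)A$$
for an integer $d(N)$. Let $U(N)$ be the set of non-negative integer solutions of $\bar a^Tu=N$, and put $T_d:=\{z\in\mathbb Z_{\ge0}^5:\sum z_h=d\}$. Reduction modulo each $q_h$ shows that

$$U(N)=\{(\rho_h+q_hz_h)_{h\le5}: z\in T_{d(N)}\}.\tag{6.1}$$

We record the consequences of (6.1) that we need.

(a) If $d(N)<0$, then $U(N)$ is empty. If $d(N)=0$, it is a single point. If $d(N)=1$, it is an affine basis of the hyperplane $\bar a^Tu=N$.

(b) If $d(N)=2$, then no non-zero polynomial function of degree at most two on this hyperplane vanishes on $U(N)$. Indeed, $T_2$ is the set of Remark 5.2.

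(c) If $d(N)\le2$ and $u\in U(N)$ corresponds to $z$, then $u_h<m_h$ for all $h$. Moreover, $u_h>0$ if $z_h\ge1$, and $2\le u_h\le m_h-2$ if $z_h=1$.

**Proposition 6.2.** *Suppose that $\gamma\ge1$, that $\{d(N),d(N+\gamma)\}=\{1,2\}$, and that $d(N+j)<0$ for $0<j<\gamma$. Let $b$ consist of $m_h$ copies of $a_h$, for $h\le5$, and one copy of*
$$a_6:=15A-2N-\gamma .$$
*Then $b$ is positive, has six distinct values and has gap $\gamma$, and* (1.2) *defines a facet.*

*Proof.* Both $N$ and $N+\gamma$ are less than $7A$, so $a_6>A$. Thus the six values are positive and distinct.

A vector $s$ with pattern $(u,1)$ satisfies
$$b^Ts=a_6+2\bar a^Tu-15A=2(\bar a^Tu-N)-\gamma .$$
Every sign vector or its negative has such a pattern. By (a) and (c), the gap is $\gamma$, and the root patterns are
$$(u,1)\ \text{ for }u\in U(N+\gamma),\qquad(\bar m-u,0)\ \text{ for }u\in U(N).$$
So, of the two hyperplanes $r_6=0$ and $r_6=1$ of $H$, one carries an affine copy of $T_2$ and the other an affine copy of $T_1$. We verify the conditions of Theorem 4.1.

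Let a polynomial function of degree at most two on $H$ vanish on $\mathcal P$. By (b), it vanishes on the hyperplane carrying $T_2$. So it is the product of the affine function defining that hyperplane and a second affine function. By (a), the second factor vanishes on the other hyperplane. Hence the polynomial is a multiple of $r_6(r_6-1)$, and (F1) holds.

Let $h\le5$. By (c), $\mathcal P_h$ contains the five patterns given by $e_g+e_h\in T_2$, for $g\le5$. These affinely span one of the two hyperplanes. It also contains the pattern given by $e_h\in T_1$, which lies in the other. So $\mathcal P_h$ affinely spans $H$. Since $a^Ty=\gamma\ne0$ on $H$, condition (F2) follows.

Finally, by (c), the patterns given by $e_g+e_h$ with $g\ne h$ establish (F3). □

*Proof of Theorem 1.5.* We use a variant of Sylvester's recurrence. Writing $A_j:=q_1\cdots q_j$, set
$$q_1:=\gamma,\quad q_2:=A_1+1,\quad q_3:=A_2+1,\quad q_4:=A_3-1,\quad q_5:=A_4-1 .$$
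These integers are pairwise relatively prime and at least $\gamma$. The partial sums of
$$\frac1{q_1}-\frac1{q_2}-\frac1{q_3}-\frac1{q_4}+\frac1{q_5}$$
are $1/A_1$, $1/A_2$, $1/A_3$, $-1/A_4$ and $1/A_5$. Hence $a_1-a_2-a_3-a_4+a_5=1$.

Put $N:=4A-\gamma(a_1+a_5)$. For $0\le j\le\gamma$,
$$N+j=4A-(\gamma-j)(a_1+a_5)-j(a_2+a_3+a_4).$$
Here the coefficient of $a_h$ lies in $[-q_h,0]$. Adding $q_h$ to a negative coefficient brings it into $[0,q_h-1]$ and lowers the multiple of $A$ by one. So $d(N+j)$ equals 4 minus the number of negative coefficients. This gives
$$d(N)=2,\qquad d(N+j)=-1\quad(0<j<\gamma),\qquad d(N+\gamma)=1 .$$
Proposition 6.2 now applies. □

We end with two examples. The first is a smaller facet with gap two. The second shows that the conditions of [8, Theorem 4.4] are not sufficient.

**Example 6.3.** Let $(q_1,\dots,q_5)=(2,3,5,7,11)$. Then $A=2310$, $\bar a=(1155,770,462,330,210)$ and $\bar m=(6,9,15,21,33)$. One checks the following values:

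$$\begin{array}{c|c|r}
N&\rho&d(N)\\\hline
6310&(0,2,0,3,7)&1\\
6311&(1,1,3,4,8)&0\\
6312&(0,0,1,5,9)&1\\
6313&(1,2,4,6,10)&-1\\
6314&(0,1,2,0,0)&2\\
6315&(1,0,0,1,1)&2
\end{array}\tag{6.4}$$

Proposition 6.2, with $N=6312$ and $\gamma=2$, gives $a_6=22024$ and a facet of $\mathrm{CUT}_{85}$ with gap 2.

**Example 6.5.** Keep the first five classes of Example 6.3. Add one entry $a_6:=22025$ and two entries $a_7:=2$, so that $n=87$. A vector $s$ with pattern $(u,1,j)$ has
$$b^Ts=2(\bar a^Tu+2j)-12629 .$$
So the gap is 1. The root patterns are, for $j=0,1,2$,
$$(u,1,j)\ \text{ with }u\in U(6315-2j),\qquad(\bar m-u,0,2-j)\ \text{ with }u\in U(6314-2j).$$
By (6.4), the three layers $j=0,1,2$ are copies of $T_2,\emptyset,T_0$ in the hyperplane $r_6=1$. They are copies of $T_2,T_1,T_1$ in the hyperplane $r_6=0$.

*Condition* (F1) *holds.* Let a polynomial function of degree at most two on $H$ vanish on $\mathcal P$. By (b), its restriction to $r_6=0$ is $(r_7-2)\ell$ for an affine function $\ell$. The other two layers affinely span the hyperplane $r_6=0$, so $\ell=0$. The polynomial is therefore $r_6\ell'$ with $\ell'$ affine. The patterns with $r_6=1$ affinely span their hyperplane, so $\ell'$ is a multiple of $r_6-1$.

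*Condition* (F3) *holds, and so does* (F2) *for $h\le5$.* For (F3), use the points $e_g+e_h$ of a copy of $T_2$, and the points $e_h$ of the copy of $T_1$ with $j=1$. For (F2), note that $\mathcal P_h$ contains the patterns given by $e_g+e_h$ $(g\le5)$ in both copies of $T_2$, and by $e_h$ in the layer $j=1$. These affinely span $H$.

*Condition* (F2) *fails for $h=7$.* The set $\mathcal P_7$ consists of five affinely independent patterns, all with $r_6=0$, whereas $\dim Y_7=6$. The vectors of $Y_7$ orthogonal to $2r-m$ for all $r\in\mathcal P_7$ are exactly the multiples of $\delta:=(a_1,\dots,a_5,a_6+1,0)$. So (1.2) does not define a facet.

Write $V_7=\{i,i'\}$. By Lemma 4.3, every equation becomes symmetric after subtracting a suitable multiple of $f^\delta_{ii'}$. By Lemma 4.2, the equations are therefore exactly the functions $\lambda f_b+\lambda'f^\delta_{ii'}$.

If $\lambda\ne0$, such a function has non-zero coefficients on both $V_1\times V_2$ and $V_1\times V_3$. If $\lambda=0$ and $\lambda'\ne0$, it has non-zero coefficients on both $V_1\times V_7$ and $V_2\times V_7$. So no non-zero equation involves only one pair of classes. Hence both conditions of [8, Theorem 4.4] hold, although the face defined by (1.2) has codimension two.
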